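# A cube-root lower bound for symmetric methods in linear and semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point methods that pass naturally from linear to semi-infinite programming are assembled from pointwise operations and from aggregates, such as sums and maxima, over an index. We call a method built in this way *symmetric*. It may read the whole constraint matrix, apply arbitrary functions, and solve any number of Newton systems at once, but it may not use the numbering of the rows or columns. We prove that a symmetric method whose arrays have a bounded number of indices needs $\Omega(n^{1/3}/\ln^{7/3}n)$ nested aggregates, in the worst case, to reduce the duality gap by a factor of five on problems with $n$ variables. This holds even for $0,\pm1$ matrices and a starting point on the central path. If the number of indices is unrestricted, the bound holds with exponent $1/4$. A Newton system costs only $O(\ln n)$ nested sums, so we obtain a polynomial lower bound on the iteration count of every symmetric method whose iterations have polylogarithmic depth. The same bounds hold for semi-infinite problems, in terms of their finite dimension. No complexity-theoretic assumption is used.

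## 1. Introduction

Consider the linear programming problems

$$
\text{(P)}\quad \min\ c^Tx,\ \ Ax=b,\ \ x\ge 0,
\qquad\qquad
\text{(D)}\quad \max\ b^Ty,\ \ A^Ty+s=c,\ \ s\ge 0,
$$

where $A$ is $m\times n$ of rank $m$. From a central point, path-following methods reduce the duality gap by a factor $\epsilon$ in $O(\sqrt n\ln(1/\epsilon))$ iterations [19]. Lee and Sidford [16] replace $\sqrt n$ by $\sqrt m$, up to logarithmic factors. The growth seen in computation is closer to $\ln n$ [17].

Todd [24] approached this discrepancy by letting $n$ become infinite. He proposed that a good method should be unaffected by duplication of the constraints and should make sense when sums become integrals, and he identified the known methods with these properties; see also Tunçel and Todd [26]. The limiting methods he obtained have a common feature. They never refer to a constraint by name, and they combine constraints only through integrals and extreme values.

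Here we ask how fast *any* method with this feature can be. The class is large. It allows new weights, neighborhoods, correctors and step rules, and unrestricted access to the matrix. One might therefore hope that some member has a polylogarithmic iteration bound. We show that none does, as long as each iteration consists of polylogarithmically many rounds of such operations. With arrays of polynomial size, about $n^{1/3}\ln^{2/3}(1/\epsilon)$ rounds are needed, up to logarithmic factors, for $\ln(1/\epsilon)$ ranging from a constant to nearly $n$.

Earlier lower bounds for interior-point methods prescribe the directions or the path. Powell [21] treated Karmarkar's algorithm. Todd and Ye [25] proved an $\Omega(n^{1/3})$ bound for a family of long-step primal-dual methods. Deza, Nematollahi and Terlaky [9] obtained nearly $\sqrt n$ for methods that stay close to the central path. Allamigeon, Gaubert and Vandame [1] handle path following with any self-concordant barrier, using data of exponential length. Some of these bounds are larger than ours for the methods they cover, but each can be evaded by choosing other directions. Our result recovers the exponent of Todd and Ye with no assumption on the directions or on where the iterates lie. Mulmuley's lower bound [20] for parallel computation without bit operations is also unconditional, but it concerns exact solution with long integers.

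Symmetric computation has been studied in logic, and Anderson, Dawar and Holm [2] show that linear programming is possible in that setting. Lower bounds on its depth go back to the parity construction of Cai, Fürer and Immerman [6]; see Fürer [11] and Berkholz and Nordström [5]. We use their idea of hiding a twist in a system of equations modulo 2, in the form developed by Atserias, Bulatov and Dawar [3].

The difficulty is that a linear program must detect the twist *by a constant margin*. In the direct encoding of a chain of parity equations, errors can double at every link, and the margin is exponentially small. Codes are used to control such errors in interactive proofs [12], and related proof systems give conditional hardness results for linear programming [15]. Our main new ingredient is a splitting of the Hadamard code of length about $2q$ into two halves, between which errors grow only by a factor $1+O(1/q)$. We show that little more than $q$ of these gadgets per layer, wired at random, suffice to hide the twist. About $q$ layers then fit in a problem of size about $q^3$.

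Section 2 defines symmetric methods and states the theorem. Section 3 constructs two problems whose optimal values are far apart, and section 4 shows that symmetric methods of small depth cannot tell them apart. Section 5 gives consequences for finite and semi-infinite problems, and section 6 discusses what remains open.

## 2. Symmetric methods

A method receives $A$, $b$, $c$ and a strictly feasible starting point $(x^0,y^0,s^0)$. An *index* is a variable ranging either over the rows or over the columns of $A$. We define *formulas* and their *depth* inductively. The values of a formula may lie in any set; for instance, they may be tuples of real numbers.

**(F0)** The entries $A_{ij}$, $b_i$, $c_j$, $x^0_j$, $y^0_i$, $s^0_j$, and the Kronecker symbol of two indices of the same kind, are formulas of depth 0.

**(F1)** If $\Phi_1,\dots,\Phi_p$ are formulas and $g$ is any function, then $g(\Phi_1,\dots,\Phi_p)$ is a formula. Its free indices are those of the $\Phi_l$, and its depth is the largest of their depths.

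**(F2)** Let $\Phi$ be a formula with a free index $j$, and let $\Gamma$ be any function of a multiset. Applying $\Gamma$ to the multiset of values of $\Phi$ as $j$ varies gives a formula in which $j$ is no longer free. Its depth is one more than that of $\Phi$.

We call (F2) an *aggregate*. Sums, maxima and medians are examples. A formula is *scalar* if it has no free index. Its *order* is the largest number of free indices in any of its subformulas, so a formula of order $k$ works with arrays of at most $n^k$ entries.

A *symmetric method* of order $k$ and depth $t$ is one whose output, $x_j$ or $y_i$, is given by a formula of order at most $k$ and depth at most $t$. We do not limit the number of subformulas. The functions $g$ and $\Gamma$ need not be continuous or even computable, and the formula may depend on $m$, $n$ and $\epsilon$.

A matrix product has order 3 and adds one to the depth. Inversion is also cheap, by the argument of Csanky [8].

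**Proposition 2.1.** *Let $M$ be a square matrix, indexed by the rows or by the columns of $A$, given by a formula of depth $t$ and order at most $k$, where $k\ge3$. Then $M^{-1}$, when it exists, is given by a formula of order at most $k$ and depth at most $t+\lceil\log_2n\rceil+1$. If $M=M^T$, the same holds for any spectral function $g(M)$.*

*Proof.* All of $M,M^2,\dots,M^n$ are obtained in $\lceil\log_2n\rceil$ levels of products, and their traces in one more level. The traces determine the eigenvalues. The required matrix is a polynomial in $M$ of degree less than $n$ whose coefficients depend only on the eigenvalues, so (F1) gives it. $\square$

Thus the affine-scaling and centering directions, under any scaling given by a formula, cost depth $O(\ln n)$. So do any number of such systems solved side by side. A norm, a potential function, a ratio test, a bound update or an exact line search is a function of the multiset of tuples such as $(c_j,x_j,s_j,\Delta x_j,\Delta s_j)$, and costs constant depth.

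It follows that the methods reviewed in [24], whether or not they are invariant under duplication, are symmetric of order 3 with depth $O(\ln n)$ per iteration. So is Mehrotra's predictor-corrector step [18]. Leverage scores are diagonal entries of a projection, so they are available too. This covers the weight updates of [16] when the scores are computed exactly rather than sampled. A stopping rule is accommodated by repeating the final iterate.

In particular, order 3 and depth $O(\sqrt n\,\ln n\,\ln(1/\epsilon))$ suffice to reduce the gap at a central point by a factor $\epsilon$. Our main result is a bound in the other direction. Below, $L$ stands for $\ln(1/\epsilon)$ and not for the length of the data.

**Theorem 2.2.** *There is an absolute constant $\kappa>0$ with the following property. Let $n\ge2$ and $k\ge1$ be integers, let $0<\epsilon\le1/5$, and put*

$$
L:=\ln(1/\epsilon),\qquad t:=\kappa\,\frac{(nL^2/k)^{1/3}}{\ln^{7/3}n}. \tag{1}
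$$

*Suppose that $kL\ln n\le\kappa n$ and $t\ge1$. Then there are two problems $(P_0)$ and $(P_1)$, of equal dimensions and with at most $n$ variables, such that:*

*(i) their matrices have full row rank and entries $0,\pm1$, and they have the same $b$ and $c$, with integer entries between $1$ and $n$;*

*(ii) they have a common starting point lying on both central paths, with duality gap $\Delta$;*

*(iii) their optimal values satisfy $z_1-z_0>\epsilon\Delta$;*

*(iv) every scalar formula of order at most $k$ and depth at most $t+1$ has the same value on both.*

*Consequently, no symmetric method of order $k$ and depth at most $t$ produces, on both problems, a primal feasible solution within $\epsilon\Delta$ of optimality. The same is true for dual feasible solutions.*

The last assertion follows by applying (iv) to $c^Tx$ or $b^Ty$. For example, a successful primal method would have $c^Tx\le z_0+\epsilon\Delta<z_1$ on $(P_0)$ and $c^Tx\ge z_1$ on $(P_1)$.

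## 3. The two problems

Let $q=2^d\ge4$, let $h$ and $r$ be positive integers, and put $\Theta:=\mathbb F_2\times\mathbb F_2^d$. We use a graph with $2h$ layers of $r$ nodes each. The nodes of layers $1$ and $2h$ are the *end nodes*.

Each node has $q-1$ left ports and $q-1$ right ports. The ports facing the middle of the graph are *inner* and the others are *outer*. Thus the right ports are inner in layers $1,\dots,h$, and the left ports are inner in the remaining layers. At each node the ports receive labels in $\Theta$:

$$
\text{outer ports: }(1,u),\qquad\text{inner ports: }(0,u),\qquad u\in\mathbb F_2^d\setminus\{0\}.
$$

The labels at a node are distinct and nonzero.

For $1\le j<2h$, the edge set $E_j$ is a perfect matching between the right ports of layer $j$ and the left ports of layer $j+1$. Parallel edges are allowed, and the matchings will be chosen below. Let $\alpha(v,e)$ be the label of the port that the edge $e$ uses at the node $v$. Put $\tau_e:=1$ for $e\in E_h$, and $\tau_e:=0$ otherwise.

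For $\iota\in\{0,1\}$, the problem $(P_\iota)$ has nonnegative variables $x_{v\theta}$, for each node $v$ and each $\theta\in\Theta$, and $x_e$, for each edge $e$. For each node there is a constraint

$$
\sum_{\theta}x_{v\theta}=2q. \tag{2}
$$

For each edge $e$, with left end $v$ and right end $w$, and each $\beta\in\mathbb F_2$, there is a constraint

$$
\sum_{\theta:\ \alpha(v,e)\cdot\theta=\beta}x_{v\theta}\ -\sum_{\theta:\ \alpha(w,e)\cdot\theta=\beta+\iota\tau_e}x_{w\theta}\ +\ x_e=1. \tag{3}
$$

The variable $x_{v\theta}$ has cost $h+1$ if $v$ is an end node and $\theta\ne0$. Every other variable has cost 1.

Finally, we replace each column of cost $h+1$ by $h+1$ copies of itself, and let $x_{v\theta}$ denote the sum over its copies. This duplication leaves the optimal value unchanged and makes a central point explicit. The number of variables is then

$$
n_0=4qrh+2r(2q-1)h+(2h-1)r(q-1)\le10qrh. \tag{4}
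$$

Apart from the copies and the variables $x_e$, the constraints of $(P_0)$ are the linear programming relaxation [10] of a Tanner code [23].

**Proposition 3.1.** *Both matrices have full row rank. The point $x^0_j:=1/c_j$, $y^0:=0$, $s^0:=c$ is on the central path of both problems, with gap $\Delta=n_0$.*

*Proof.* At $x^0$, every $x_{v\theta}$ and every $x_e$ equals 1. So (2) holds, and (3) holds because each of its sums has $q$ terms. The dual point is feasible, and $x^0_js^0_j=1$ for all $j$.

For the rank, replace the two rows of each edge by their sum and their difference. The sum is then the only row involving $x_e$, so it has coefficient zero in any dependency. Now restrict the remaining rows to the columns of a node $v$, taking one copy of each. Those that do not vanish there are, up to sign, the distinct characters $1$ and $\theta\mapsto(-1)^{\alpha(v,e)\cdot\theta}$ of $\Theta$. Their coefficients therefore vanish too. $\square$

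**Proposition 3.2.** *For any choice of the matchings, $z_1-z_0\ge0.3\,\exp(-4h/q)\,\Delta$.*

*Proof.* Let $x$ be feasible. By (2), $p_v(\theta):=x_{v\theta}/(2q)$ is a probability distribution on $\Theta$. Adding the two rows of an edge gives $x_e=1$. So (3) says that $\alpha(v,e)\cdot\theta$ under $p_v$ has the same distribution as $\alpha(w,e)\cdot\theta+\iota\tau_e$ under $p_w$. Also

$$
c^Tx=C+2qhW,\qquad W:=\sum_{v\text{ an end node}}(1-p_v(0)),
$$

where the constant $C$ is the same in both problems. In $(P_0)$ we may concentrate every $p_v$ at 0, so $z_0=C$.

Define the *inner weight* of $\theta$ as the number of inner labels $\alpha$ with $\alpha\cdot\theta=1$, and the *outer weight* similarly. Write $\theta=(\theta_0,\theta')$. If $\theta'=0$, the inner weight is 0. Otherwise the inner weight is $q/2$ and the outer weight is at least $q/2-1$. In either case,

$$
\text{inner weight}\le\rho\cdot\text{outer weight},\qquad\rho:=\frac q{q-2}\le\exp(4/q). \tag{5}
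$$

Now let $x$ be feasible in $(P_1)$, and let $\omega_j$ be the sum of the expected inner weights of the nodes in layer $j$. For $j<h$, the edges of $E_j$ show that $\omega_j$ is also the sum of the expected outer weights in layer $j+1$. Hence $\omega_{j+1}\le\rho\omega_j$ by (5). The same argument applies from the other end, so

$$
\omega_h+\omega_{h+1}\le\rho^h(\omega_1+\omega_{2h})\le\rho^h\,\frac q2\,W .
$$

On each edge of $E_h$, the probabilities of a 1 at the two ends add up to one. Thus $\omega_h+\omega_{h+1}=r(q-1)$, and $W\ge\frac32r\rho^{-h}$. We conclude that $z_1-z_0\ge3qrh\rho^{-h}$, and (4) gives the result. $\square$

It remains to choose the matchings. For a set $F$ of edges, let $\alpha(v,F)\in\Theta$ be the sum of $\alpha(v,e)$ over the edges $e\in F$ that meet $v$. The *boundary* of $F$ is

$$
\partial F:=\{v:\alpha(v,F)\ne0\}.
$$

**Proposition 3.3.** *Let $\lambda\ge\max\{12,\log_2q\}$, let $K$ be a positive integer, and let $r=2^{41}Kq$. The matchings can be chosen so that*

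$$
|F|\le\lambda\,|\partial F|\qquad\text{whenever }|F|\le2K. \tag{6}
$$

*Proof.* Number the nodes and ports in the same way in every layer. Choose $2K$ independent uniformly random matchings, and use them periodically for $E_1,E_2,\dots$.

Both sides of (6) add over connected components, so it is enough to consider connected $F$. Such a set meets at most $2K$ consecutive matchings, and these are independent. If $F$ avoids $E_h$, translating it by a multiple of $2K$ within its half of the graph changes neither $|F|$ nor $|\partial F|$. We may therefore assume that the first matching it meets is one of at most $6K$ possibilities: $2K$ for each half, and $2K$ for the sets that meet $E_h$.

Suppose that $F$ violates (6). Let it have $f$ edges, $p$ boundary nodes and $g$ other nodes, and put $\nu:=g+p$. The labels at a node are distinct and nonzero, so each of the $g$ other nodes meets at least three edges of $F$. Hence

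$$
g\le2f/3,\qquad p<f/\lambda,\qquad\nu\le3f/4. \tag{7}
$$

We count such sets with their nodes and edges listed in some order, so that each is counted $\nu!\,f!$ times. Write $D:=q-1$. There are at most

- $6K$ choices for the first matching;
- $2^\nu$ choices of which listed nodes form the boundary;
- $\nu^{2f}$ choices for the left and right ends of the edges, which by connectedness determine the layers of all the nodes;
- $r^\nu$ choices for the nodes within their layers;
- $D^{2f-g}$ choices for the ports, since at a node outside the boundary one port is determined by the others.

The probability that $f$ specified pairs of ports are matched is at most $(rD-f)^{-f}\le(2/(rD))^f$. Since $\nu\le f$, we also have $\nu^{2f}/(\nu!\,f!)\le\exp(2f)f^{f-\nu}$. So the expected number of violating sets with these parameters is at most

$$
6K\,4^f\exp(2f)\Big(\frac{fD}r\Big)^{f-\nu}D^{p}.
$$

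By (7), $D^p\le2^f$ and $f-\nu\ge\max\{1,f/4\}$. Moreover $fD/r\le2^{-40}f/(2K)$ and $f\le2K$. As $8\exp(2)<64$, the expectation is at most

$$
6K\cdot64^f\cdot2^{-10f}\cdot\frac f{2K}=3f\,16^{-f}.
$$

For each $f$ there are at most $f^2$ pairs $(g,p)$, and $\sum_{f\ge1}3f^3\,16^{-f}<1$. Some choice of the matchings therefore has no violating set. $\square$

The saving of $D^g$ in the choice of ports is what allows $r$ to be linear in $q$. The graph has many small dense subgraphs, but their labels do not cancel.

## 4. Indistinguishability

Fix the order $k$ and an integer $\lambda$ as in Proposition 3.3. Put

$$
K:=\lambda k,\qquad\ell:=\lfloor\lambda\ln K\rfloor+1, \tag{8}
$$

and choose $r$ and the matchings as in that proposition.

Suppose we had elements $\zeta_v\in\Theta$, zero at the end nodes, with

$$
\alpha(v,e)\cdot\zeta_v+\alpha(w,e)\cdot\zeta_w=\tau_e \tag{9}
$$

for every edge $e$ joining $v$ to $w$. Then the shifts $\theta\mapsto\theta+\zeta_v$ would relabel $(P_0)$ as $(P_1)$. By Proposition 3.2 no such elements exist. However, a formula of order $k$ refers to only $k$ indices at a time, and we shall supply shifts as it asks for them. The use of expansion to maintain a partial solution follows Ben-Sasson and Wigderson [4] and Schoenebeck [22].

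For a set $S$ of at most $k$ nodes, let

$$
\mathcal F(S):=\{F:\ |F|\le K,\ \partial F\subseteq S\}.
$$

This is a vector space over $\mathbb F_2$ under symmetric difference. Indeed, the sum of two members has at most $2K$ edges and its boundary lies in $S$, so by (6) it has at most $\lambda k=K$ edges. Also by (6), $\mathcal F(\emptyset)=\{\emptyset\}$.

Given a set $Z$ of nodes, we call $j$ *quiet* for $Z$ if no node of $Z$ lies in layers $j-\ell+1,\dots,j+\ell$.

**Proposition 4.1.** *If $|F|\le K$ and $j$ is quiet for $\partial F$, then $F\cap E_j=\emptyset$.*

*Proof.* Let $F_a$ consist of the edges of $F$ in those $E_i$ with $|i-j|\le a$. For $1\le a\le\ell$, a node in layers $j-a+1,\dots,j+a$ meets the same edges of $F_a$ as of $F$, so it is not in $\partial F_a$. Each node of $\partial F_a$ is therefore the left end of an edge of $F\cap E_{j-a}$ or the right end of an edge of $F\cap E_{j+a}$. Hence (6) gives

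$$
|F_a|\le\lambda\,(|F_a|-|F_{a-1}|),
$$

that is, $|F_{a-1}|\le(1-1/\lambda)|F_a|$. It follows that $|F_0|\le K\exp(-\ell/\lambda)<1$. $\square$

A node in layer $i$ is *cut off* by $Z$ if some $j$ with $i\le j<h$ or $h<j<i$ is quiet for $Z$. Thus a quiet matching separates the node from $E_h$. Each node of $Z$ prevents at most $2\ell$ values of $j$ from being quiet, so

$$
\text{every end node is cut off by }Z\text{ if }\ 2\ell|Z|<h-1. \tag{10}
$$

Let $S\subseteq Z$ with $|S|\le k$. Think of $S$ as the nodes currently in use and of $Z$ as all those used so far. We call $\zeta:S\to\Theta$ *admissible for $Z$* if $\zeta_v=0$ whenever $v$ is cut off by $Z$, and

$$
\sum_{v\in S}\alpha(v,F)\cdot\zeta_v=\sum_{e\in F}\tau_e\qquad\text{for all }F\in\mathcal F(S), \tag{11}
$$

with arithmetic in $\mathbb F_2$. The empty function is admissible. Admissibility is preserved when $\zeta$ is restricted to a subset of $S$, and when $Z$ is enlarged.

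**Proposition 4.2.** *Let $\zeta:S\to\Theta$ be admissible for $Z$, with $|S|<k$, and let $v$ be any node. Then $\zeta$ has an extension to $S\cup\{v\}$ that is admissible for $Z\cup\{v\}$.*

*Proof.* We may assume that $v\notin S$.

Suppose first that $v$ is not cut off by $Z\cup\{v\}$. On the vector space $\mathcal F(S\cup\{v\})$, consider the two linear maps

$$
F\mapsto\alpha(v,F)\qquad\text{and}\qquad F\mapsto\sum_{e\in F}\tau_e+\sum_{w\in S}\alpha(w,F)\cdot\zeta_w .
$$

The kernel of the first is $\mathcal F(S)$, and the second vanishes there by (11). So the second has the form $\alpha(v,F)\cdot\zeta_v$ for some $\zeta_v\in\Theta$. This is the required extension.

Suppose next that $v$ is cut off, by means of a quiet $j$. Set $\zeta_v:=0$, and let $F\in\mathcal F(S\cup\{v\})$. By Proposition 4.1, $F$ avoids $E_j$. It therefore splits into a part $F'$ on the same side of $E_j$ as $v$ and a part $F''$ on the other side, and $\partial F$ is the disjoint union of $\partial F'$ and $\partial F''$.

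Now $F''\in\mathcal F(S)$, so (11) holds for $F''$. The set $F'$ contains no edge of $E_h$, and all nodes of $\partial F'$ are cut off, so both sides of (11) vanish for $F'$. Adding the two equations gives (11) for $F$. $\square$

We now apply the shifts to the rows and columns. Give each of them an *anchor* node, as follows. The row (2) of $v$, and all copies of the columns $x_{v\theta}$, have anchor $v$. The two rows (3) of an edge $e$, and the column $x_e$, have the left end of $e$ as their anchor.

A shift $\zeta_v$ permutes the rows and the columns anchored at $v$ by

$$
\text{column }(v,\theta)\mapsto(v,\theta+\zeta_v),\qquad\text{row }(e,\beta)\mapsto(e,\beta+\alpha(v,e)\cdot\zeta_v), \tag{12}
$$

and fixes the others. At end nodes, the only nodes with duplicated columns, we shall use only the zero shift, which acts as the identity.

**Proposition 4.3.** *Let $\Phi$ be a formula of order at most $k$ and depth $t'$. Let $I$ assign rows and columns to its free indices, and let $S$ be the set of their anchors. Suppose that $\zeta:S\to\Theta$ is admissible for $Z$, and that*

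$$
2\ell\,(|Z|+t')<h-1. \tag{13}
$$

*Then the value of $\Phi$ at $I$ in $(P_0)$ equals its value at the shifted assignment $\zeta I$ in $(P_1)$.*

*Proof.* We use induction on the construction of $\Phi$. By (10) and (13), $\zeta$ vanishes at end nodes.

Consider (F0). The map (12) is injective and preserves anchors, so it preserves Kronecker symbols. It preserves $b$ and $y^0$, which are the same on the two rows of an edge. It preserves $c$, $x^0$ and $s^0$, which equal 1 on all columns $x_{v\theta}$ unless $v$ is an end node. The entries of $A$ in the rows (2) and in the columns $x_e$ are also clearly preserved.

There remains the entry in a row $(e,\beta)$ and a column $(u,\theta)$. Let $e$ have left end $v$ and right end $w$. If $u$ is neither of these, both entries are zero. If $u=v$, the condition $\alpha(v,e)\cdot\theta=\beta$ is unchanged by (12). If $u=w$, then $\{e\}\in\mathcal F(S)$, so (11) gives (9). Therefore

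$$
\alpha(w,e)\cdot\theta=\beta\iff\alpha(w,e)\cdot(\theta+\zeta_w)=\beta+\alpha(v,e)\cdot\zeta_v+\tau_e,
$$

and the two entries agree by (3).

For (F1), restrict $\zeta$ to the anchors that each argument uses, and apply the inductive hypothesis.

For (F2), let $\Phi$ aggregate $\Psi$ over the index $j$. Since $\Psi$ has at most $k$ free indices, $|S|<k$. For each node $v$, use Proposition 4.2 to fix an extension $\zeta^v$ of $\zeta$ that is admissible for $Z\cup\{v\}$. Let $\pi$ act on the possible values of $j$ with anchor $v$ by the shift $\zeta^v_v$. Then $\pi$ is a permutation of the range of $j$.

The depth of $\Psi$ is $t'-1$, so (13) holds for $\Psi$ and $Z\cup\{v\}$. By induction, $\Psi(I,j)$ in $(P_0)$ equals $\Psi(\zeta I,\pi j)$ in $(P_1)$ for every $j$. The two multisets of values are thus equal, and so are their aggregates. $\square$

*Proof of Theorem 2.2.* Take $\lambda:=\max\{12,\lceil\log_2n\rceil\}$, and define $K$ and $\ell$ by (8). Let $q$ be the largest power of two with $2^{40}Kq^3L\le n$. For small enough $\kappa$, the hypothesis $kL\ln n\le\kappa n$ ensures that $q\ge4$. Also $q\le n$ and $K\le n$, so $\lambda\ge\log_2q$ and $\ell=O(\ln^2n)$.

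Put $r:=2^{41}Kq$ and $h:=\lfloor qL/20\rfloor$. By the maximality of $q$,

$$
qL>\Big(\frac{nL^2}{2^{43}K}\Big)^{1/3}.
$$

Since $K=O(k\ln n)$, comparison with (1) shows that $qL/\ell$ is at least an absolute constant times $t/\kappa$. For small enough $\kappa$ we thus have $qL/20\ge7\ell t$. As $t\ge1$, this gives

$$
h-1>2\ell\,(t+1). \tag{14}
$$

By (4), the problems have at most $2^{40}Kq^3L\le n$ variables. Parts (i) and (ii) follow from the construction and Proposition 3.1.

Since $4h/q\le L/5$, Proposition 3.2 gives $z_1-z_0\ge0.3\,\epsilon^{1/5}\Delta$. This exceeds $\epsilon\Delta$, because $\epsilon^{4/5}\le5^{-4/5}<0.3$. So (iii) holds.

Finally, (iv) is Proposition 4.3 with $S=Z=\emptyset$, which applies by (14). $\square$

## 5. Consequences for finite and semi-infinite problems

We first express the theorem in terms of iterations. Throughout this section $\epsilon=1/5$ and the dimensions are sufficiently large.

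**Corollary 5.1.** *Consider a symmetric method of fixed order, in which the initialization and each iteration add at most $d(n)$ to the depth. In the worst case it needs*

$$
\Omega\Big(\frac{n^{1/3}}{d(n)\ln^{7/3}n}\Big)-1
$$

*iterations to reduce the gap at a central point by a factor of five.*

This is immediate from Theorem 2.2. Suppose, for example, that each iteration consists of a bounded number of rounds of Newton systems, leverage scores and line searches. Then $d(n)=O(\ln n)$, and the bound is $\Omega(n^{1/3}/\ln^{10/3}n)$, however many systems are solved in each round.

The corollary applies equally to first-order methods with preconditioners given by formulas. It also applies to the layers of graph neural networks for linear programming, such as those of [7], provided they use neither node identifiers nor random features.

At the price of a smaller exponent we can remove the bound on the order, and with it every bound on the work. We can also let the method select individual rows or columns at random.

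**Corollary 5.2.** *Let $t:=\frac12\kappa n^{1/4}/\ln^{7/3}n$. There are problems satisfying (i)–(iii) of Theorem 2.2 with the following property. Suppose a method successively draws $u\ge0$ rows or columns and then outputs $x$. Suppose that the probabilities and the output are given by formulas in the earlier draws, of arbitrary order and of depth at most $t-u$. Then, on one of the two problems, the probability that $x$ is feasible and within $\Delta/5$ of optimality is at most $1/2$.*

*Proof.* Apply Theorem 2.2 with $k:=\lceil n^{1/4}\rceil$. For large $n$, the depth in (1) is at least our $t$, and $t+1\le k$.

The probability that $c^Tx<z_1$ is obtained by summing over the $u$ draws, so it is a scalar formula of depth at most $t+1$. In a scalar formula, each free index of a subformula is removed by a different enclosing aggregate. Its order is therefore at most its depth, and hence at most $k$.

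The probability is thus the same for both problems. But success requires $c^Tx<z_1$ in $(P_0)$ and $c^Tx\ge z_1$ in $(P_1)$. $\square$

We turn now to the problems of [24]:

$$
\begin{aligned}
\text{(SIP)}\quad&\min\int_T\gamma\xi,\qquad\int_Ta\xi=b,\quad\xi\ge0,\\
\text{(SID)}\quad&\max\ b^Ty,\qquad a^Ty+\sigma=\gamma,\quad\sigma\ge0.
\end{aligned}
$$

Here $T$ is compact of measure one, and $a:T\to\mathbb R^m$ and $\gamma:T\to\mathbb R$ are continuous.

Formulas are defined as before, with measurable operations. A column index now ranges over $T$, and an aggregate over $T$ may be any functional of the distribution of the values. Integrals and essential suprema are examples. The method sees a point of $T$ through the data there, and not through its coordinates. On piecewise-constant data, all the limiting algorithms of [24] are of this kind.

**Corollary 5.3.** *For each fixed order, there are two semi-infinite problems with $y$ of dimension at most $m$, with piecewise-constant data and a central starting point, such that a symmetric method needs depth $\Omega(m^{1/3}/\ln^{7/3}m)$ to reduce the gap by a factor of five on both. The same bound holds for every discretization that takes equally many points from each piece.*

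*Proof.* Apply Theorem 2.2 with $n:=m$. The problems have at most $m$ rows, since their matrices have full row rank.

As in [24], let $T$ consist of $n_0$ disjoint closed intervals of length $1/n_0$. On the $j$th interval, let $a$ be the $j$th column of $A$, let $\gamma=\sigma^0=c_j$, and let $\xi^0=n_0x^0_j$. The optimal values and the gap are unchanged, and $\xi^0\sigma^0$ is constant.

In the proof of Proposition 4.3, let (12) carry one interval to another by translation. Then $\pi$ preserves measure, so the two distributions being aggregated are equal. The rest of that proof is unchanged. For a discretization, let (12) carry the $i$th point of one piece to the $i$th point of the other. $\square$

## 6. Concluding remarks

We have shown that the operations used to carry interior-point methods to the semi-infinite limit cannot yield a polylogarithmic worst-case depth. The obstruction appears at constant accuracy, with small integer data, and from a perfectly centered start. For symmetric methods with shallow iterations, an explanation of the observed logarithmic growth must therefore use some property of the problems being solved.

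The result has two limitations. First, it does not cover methods that exploit the numbering of the constraints, or that draw an independent random number for each constraint. An example outside our class is the recent algorithm of Jiang, Kyng and Zöcklein [14]. It takes only logarithmically many long steps, but recenters after each by a long sequence of random coordinate updates. Some restriction is to be expected, since a corresponding bound for all polynomial-size parallel computation would separate NC from P [13].

Second, we have not determined the exponent. For fixed order $k\ge3$ and fixed accuracy, the least possible depth lies between $n^{1/3}$ and $n^{1/2}$, up to logarithmic factors. Our problems spend one factor of $q$ on the number of layers, one on the length of the local code, and one on the width needed to hide the twist. A construction that saved one of these factors would show that short-step path following is nearly optimal among symmetric methods of bounded order.
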